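# Undecidability of Alternating Maximization for the Sum of Two Concave-Convex Ratios with Nonnegative Numerators

Claude

*Autonomous unpublished manuscript*

The quadratic transform turns a sum of concave-convex ratios into a biconcave function, which is usually maximized by alternating between its two blocks of variables. For one ratio and a start with positive value, this iteration converges to the global maximum value. We construct a single problem with two ratios for which it is undecidable, given a rational starting point, whether the exact iteration does so. The problem has three variables, box constraints and semialgebraic data. Its numerators are nonnegative, and one of them vanishes on a face of the box. The probability of success from a uniformly random start is an uncomputable number. For strictly positive linear data on a polytope, we prove that predicting the limit value is PSPACE-hard with four ratios.

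## 1. Introduction

The subject of this paper is the problem

$$\text{(P)}\qquad F^*=\max_{x\in X}F(x),\qquad F(x)=\sum_{i=1}^p\frac{f_i(x)}{g_i(x)},\tag{1}$$

where $X$ is a nonempty compact convex set, each $f_i\geqslant0$ is continuous and concave, and each $g_i>0$ is continuous and convex. For positive numerators, Zhou and Yang [1] proved that (P) is equivalent to maximizing the biconcave function

$$\Phi(x,u)=\sum_{i=1}^p\Big[2u_i\sqrt{f_i(x)}-u_i^2g_i(x)\Big],\tag{2}$$

and they solved the latter problem by branching on $u$. A closely related transformation is due to Benson [2]. Shen and Yu [3], who allow nonnegative numerators, named (2) the quadratic transform and maximized it alternately in $x$ and $u$. Their iteration needs no branching and is widely used in communications and elsewhere [3–5]. This raises a basic question: when does alternation already reach the optimum that branch and bound would find?

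The iteration is known to have nondecreasing values, to have stationary limit points for differentiable data, and to solve (P) when $p=1$ [3]. Local rates are given in [4]. Problem (P) is NP-hard already for two ratios [6], but this does not settle whether the outcome of a particular run can be predicted. Such prediction problems are PSPACE-complete for the simplex method and the $k$-means method [7, 8], both of which are finite.

Undecidability is known for piecewise affine dynamical systems [9, 10] and for gradient flows of specially built smooth potentials [11]. Ascent methods for compact semialgebraic problems are usually much better behaved. Under standard conditions their iterates converge [12], and convergent trajectories of analytic gradient flows even have a limiting direction [13]. The counterexamples of [14] lie outside the semialgebraic class. We know of no earlier undecidability result for the quadratic transform.

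We obtain three results. First, any positive $C^3$ map of a positive interval can be made to govern, to leading order, the direction from which $u$ approaches a fixed point in a problem with two ratios. Second, we deduce that global convergence is undecidable for one fixed semialgebraic problem with two ratios, one of whose numerators can vanish. The number two is best possible. Finally, under the strict positivity assumed in [1], we prove PSPACE-hardness of predicting the limit value for four linear ratios on a polytope. The encoding of counters by prime exponents is Minsky's [15], and running a machine at a shrinking scale is in the spirit of [10].

Section 2 states the algorithm. Section 3 constructs a family of problems with two ratios and computes its dynamics. Section 4 proves undecidability, Section 5 treats linear ratios, and Section 6 concludes.

## 2. Equivalent Program and Alternating Algorithm

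Put $U_i(x)=\sqrt{f_i(x)}/g_i(x)$. The equivalence between (1) and (2) follows from the identity

$$F(x)-\Phi(x,u)=\sum_{i=1}^pg_i(x)\,\big(u_i-U_i(x)\big)^2.\tag{3}$$

We study the following algorithm in exact arithmetic.

*Step 0.* Choose $x^0\in X$ with all $f_i(x^0)>0$, and set $n=0$.

*Step 1.* Set $u^n=U(x^n)$.

*Step 2.* Let $x^{n+1}$ solve the convex program

$$(S_u)\qquad\max_{x\in X}\Phi(x,u)$$

with $u=u^n$. Increase $n$ and return to Step 1.

The next two facts are essentially in [3]. We include their short proofs.

**Proposition 1.** *The sequence $F(x^n)$ is nondecreasing, and so has a limit $F_\infty$.*

*Proof.* By (3), $F(x^{n+1})\geqslant\Phi(x^{n+1},u^n)\geqslant\Phi(x^n,u^n)=F(x^n)$. □

**Proposition 2.** *If $p=1$, then $F_\infty=F^*$.*

*Proof.* Let $\bar x$ be an accumulation point, and let $\bar u=U(\bar x)$. Then $F(\bar x)=F_\infty>0$. Passing to the limit in $\Phi(x,u^n)\leqslant F(x^{n+1})$ gives $\Phi(x,\bar u)\leqslant F_\infty$ on $X$. Apply this at $(1-t)\bar x+tx$. By concavity of $f_1$ and convexity of $g_1$,

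$$2\bar u\sqrt{(1-t)f_1(\bar x)+tf_1(x)}-\bar u^2\big[(1-t)g_1(\bar x)+tg_1(x)\big]\leqslant F_\infty,$$

with equality at $t=0$. The derivative of the left side at $t=0$ is $[f_1(x)-F_\infty g_1(x)]/g_1(\bar x)$. Hence $F(x)\leqslant F_\infty$. □

Below, *semialgebraic* means definable by polynomial inequalities with rational coefficients. We use the Tarski–Seidenberg theorem: quantifiers can be eliminated effectively from such definitions, and the resulting sentences are decidable [16].

## 3. A Family of Problems with Two Ratios

### 3.1. Construction

Let $I=[b_-,b_+]\subset(0,\infty)$, and let $I_0$ be a compact interval in its interior. Let $T:I\to(0,\infty)$ be of class $C^3$, and fix an integer

$$K>4\max_{b\in I}T(b)/b^7.$$

We shall choose a small $\delta>0$ and afterwards a small $h>0$. In Sections 3 and 4, constants in $O(\cdot)$ depend only on $T,I,I_0,K$.

For small $|\delta|$, the function

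$$\zeta(b)=\frac{b^4/2}{1-\delta b^3/T(b)}$$

is an increasing diffeomorphism of $I$ onto an interval $[z_-,z_+]$. Define $H$ and $c$ on that interval by

$$H(z)=\frac{z}{T(b)},\qquad c(z)=\frac1{b^2}-\delta+\frac{\delta H(z)}{b^3},\qquad\text{where } z=\zeta(b).\tag{4}$$

Both are $C^3$ functions of $(z,\delta)$. Put

$$A=\frac1c,\qquad B=\frac1{c-K\delta H^2},$$

and extend $A$ and $B$ to $[0,z_-]$ along their tangent lines at $z_-$.

When $\delta=0$, both functions equal $\sqrt{2z}$ on $[z_-,z_+]$, where their second derivative is negative. Their value at $0$ is then $b_-^2/2$, and their slopes lie in $(0,b_-^{-2}]$. Therefore, for small $\delta$, both are positive, concave, strictly increasing and $C^1$ on $[0,z_+]$, and at each point

$$\max\{A,B\}^2\,\max\{A'/A^2,\;B'/B^2\}\leqslant 2b_-^{-2}.\tag{5}$$

With $x=(s,y,z)$ and $0<h<z_-$, consider

$$(\mathrm P_T)\quad\begin{cases}\max\quad F(x)=\dfrac{1+2s}{1+2s+C(x)}+\dfrac yz,\\[2mm] \text{s.t.}\quad x\in X=[0,1]\times[0,1]\times[h,z_+],\end{cases}\tag{6}$$

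where

$$C(x)=\frac1\delta\max\Big\{\frac{s^2}{A(z)},\;Ky+\frac{s^2}{B(z)}\Big\}.$$

For $z\geqslant z_-$, this can be written as

$$C(x)=\frac{s^2c(z)}\delta+\frac K\delta\max\{0,\;y-\delta H(z)^2s^2\}.\tag{7}$$

If $y>0$, then $u=U(x)$ satisfies $0<u_1\leqslant1$ and $u_2>0$. We describe $u$ by

$$w=1+v=\frac1{u_1},\qquad\eta=\frac{u_2}{u_1},\qquad b=\frac{\sqrt\delta\,v}{\eta}=\sqrt\delta\,\frac{1-u_1}{u_2}.\tag{8}$$

Thus $b$ records the direction of $u$ as seen from $(1,0)$, and $v\geqslant0$ measures the distance along that direction. After division by $u_1^2$, the objective of $(S_u)$ is

$$2w\sqrt{1+2s}-(1+2s)-C(x)+2w\eta\sqrt y-\eta^2z.\tag{9}$$

**Lemma 3.** *Problem $(\mathrm P_T)$ is of the form (P). For $u>0$, problem $(S_u)$ has a unique solution, and this solution has $y>0$.*

*Proof.* The function $s^2/a$ is jointly convex and is nonincreasing in $a>0$. Since $A$ and $B$ are concave, $C$ is convex.

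The square roots in (9) are strictly concave, so all maximizers have the same $s$ and $y$. The infinite slope of $\sqrt y$ at zero gives $y>0$. If $s=0$, then $z=h$. If $s>0$, then $C$ is strictly convex in $z$, because $1/A$ and $1/B$ are. In both cases $z$ is unique. □

Replacing $C(x)$ by a new bounded variable $t\geqslant C(x)$ gives a problem with two *linear* ratios on a compact convex subset of $R^4$, with the same map $u^n\mapsto u^{n+1}$. Every closed convex semialgebraic subset of the plane has a second-order cone representation [17]. When $A$ and $B$ are semialgebraic, this applies to their hypographs, so each $(S_u)$ is a second-order cone program.

### 3.2. One Step of the Algorithm

A superscript $+$ denotes the value after one step.

**Theorem 4.** *Let $\delta$ be sufficiently small. If $0<v\leqslant1$ and $b\in I_0$, then*

$$v^+=\delta b^2v\,\big(1+v+O(\delta v)\big),\qquad b^+=T(b)\,\big(1+v+O(\delta v)\big),\tag{10}$$

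*and $F(x^+)=1+O(\delta v^2)$.*

*Proof.* We look for the maximizer of (9) in the form

$$s=\delta v\theta,\qquad y=\delta H(z)^2s^2,\qquad z_-<z<z_+ .$$

By (7), at such a point the gradient of $s^2c/\delta+\p i(y-\delta H^2s^2)$ is a subgradient of $C$ for every $\pi\in[0,K/\delta]$. Stationarity in $y$ requires

$$\pi=\frac{w\eta}{\sqrt y}=\frac{w}{\delta\,b\,\theta H(z)}.\tag{11}$$

Put $r=\sqrt{1+2\delta v\theta}$. With (11), stationarity in $s$ and in $z$ becomes

$$\theta c(z)-\frac{\delta wH(z)}b=\frac1r\Big(1-\frac{2\delta\theta}{1+r}\Big),\tag{12}$$

$$\frac1{b^2}+\theta^2c'(z)-\frac{2\delta w\theta H'(z)}b=0.\tag{13}$$

These equations are $C^2$ in $(\theta,z,b,v,\delta)$, including at $v=0$ and at $\delta=0$.

If $\delta=0$, then $c=(2z)^{-1/2}$, and $(\theta,z)=(b^2,b^4/2)$ is a solution for every $v$. The Jacobian determinant with respect to $(\theta,z)$ is

$$\theta^2\big(cc''-2c'^2\big)=b^{-8}\ne0.$$

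The implicit function theorem and compactness give a locally unique $C^2$ solution for $(b,v)\in I_0\times[0,1]$ and small $|\delta|$.

If $v=0$, this solution is $(b^2,\zeta(b))$. Indeed, (12) is then the definition of $c$ in (4). To check (13), let a dot denote differentiation in $b$ along $z=\zeta(b)$. Since $\zeta=b^4/2+\delta b^3H$, we have

$$\dot\zeta/b^2=2b+3\delta H+\delta b\dot H,\qquad b^4\dot c=-2b-3\delta H+\delta b\dot H.$$

Their sum is $2\delta b\dot H$, which is (13) multiplied by $\dot\zeta$.

The $C^2$ functions $\theta-b^2$ and $z-\zeta(b)$ thus vanish both when $v=0$ and when $\delta=0$. Consequently,

$$\theta=b^2+O(\delta v),\qquad z=\zeta(b)+O(\delta v).\tag{14}$$

For small $\delta$, the resulting point is interior to $X$, and

$$\delta\pi=2wT(b)/b^7+O(\delta)\in(0,K).$$

It satisfies the optimality conditions of the concave function (9), so it is $x^+$.

At this point $\theta c=1+O(\delta)$, and hence $C=sv\,\theta c=sv(1+O(\delta))$. Using (4) and (14), we obtain

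$$v^+=r-1+\frac Cr=s\big(1+v+O(\delta v)\big),\qquad u_2^+=\frac{\sqrt\delta\,sH(z)}z=\frac{\sqrt\delta\,s}{T(b)}\big(1+O(\delta v)\big).$$

Since $b^+=\sqrt\delta\,v^+/[(1+v^+)u_2^+]$ and $v^+=O(\delta v)$, both formulas in (10) follow. Finally, $C=O(\delta v^2)$ and $y/z=O(\delta^3v^2)$, which proves the last assertion. □

### 3.3. Escape to the Global Maximum

**Lemma 5.** *Fix a sufficiently small $\delta$, and let $h$ be sufficiently small. If some iterate satisfies $b\leqslant b_-/2$ or $F>2$, then $F_\infty=F^*>1/h$.*

*Proof.* If $F>2$, then $y/z>1$. Hence $u_2>1$ and $b<\sqrt\delta\leqslant b_-/2$. It therefore suffices to treat the case $b\leqslant b_-/2$.

Let $(s,y,z)$ maximize (9). If $s>0$, the left derivative in $s$ is nonnegative, and so

$$s\leqslant\delta v\max\{A(z),B(z)\}.\tag{15}$$

This also holds if $s=0$. If $z>h$, the left derivative in $z$ is nonnegative. Then (5) and (15) give

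$$\eta^2\leqslant\frac{s^2}\delta\max\{A'/A^2,B'/B^2\}\leqslant\frac{2\delta v^2}{b_-^2}=\frac{2b^2}{b_-^2}\eta^2,$$

which is impossible. Thus $z=h$. If $y<1$, the right derivative in $y$ gives $w\eta/\sqrt y\leqslant K/\delta$. In all cases,

$$\sqrt y\geqslant\min\{1,\delta\eta/K\}.\tag{16}$$

Since $s\leqslant1$ and $v=b\eta/\sqrt\delta$, inequalities (15) and (16) give $s\leqslant M_1\sqrt y$. It follows that $v^+\leqslant s+C\leqslant M_2\sqrt y$. Here $M_1$ and $M_2$ may depend on $\delta$ but not on $h$. Also $\eta^+\geqslant\sqrt y/h$. For small $h$, therefore,

$$b^+\leqslant\sqrt\delta M_2h\leqslant b_-/2,\qquad \eta^+\geqslant2\min\{\eta,K/\delta\}.$$

The hypothesis on $b$ persists, and eventually $\eta\geqslant K/\delta$ at every step. By (16), the iterates then lie on the edge $\{y=1,\ z=h\}$. On this edge they are iterates of the algorithm for the first ratio alone. By Proposition 2, $F_\infty$ is the maximum of $F$ on the edge.

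The first ratio has a Lipschitz constant independent of $h$, whereas

$$\frac1h-\frac yz\geqslant\frac1h\max\Big\{1-y,\frac{z-h}{z_+}\Big\}.$$

For small $h$, moving from $(s,y,z)$ to $(s,1,h)$ cannot decrease $F$. The edge thus contains a global maximizer, and $F>1/h$ on it. □

## 4. Undecidability of Global Convergence

We now choose $T$ so that (10) carries out a computation. The direction $b$ holds the current instruction, and $-\log_4v$ holds the memory. The factor $1+v$ in the formula for $b^+$ allows the memory to be read.

### 4.1. Counter Machines

A two-counter machine is a finite program that can increment either of two nonnegative counters, test it for zero, and decrement it after finding it positive. There is a fixed such machine for which it is undecidable, given $e\geqslant0$, whether it halts from the counter values $(e,0)$ [15]. Let $q_0$ be its initial state.

Represent the counters by the exponents of $2$ and $3$ in a positive integer $N$. Other prime factors of $N$ are ignored. A nonhalting state $q$ multiplies $N$ by some

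$$\sigma_q\in\{1,\;2,\;3,\;1/2,\;1/3\},$$

and every division that occurs is exact. The next state depends only on $q$ and $N\bmod6$; denote it by $\operatorname{next}(q,N)$.

If $D$ is a positive multiple of $36$, then

$$(D+\sigma_q)N=\sigma_qN\,(1+D/\sigma_q),\qquad 1+D/\sigma_q\equiv1\pmod 6.$$

The same computation is therefore performed by

$$(q,N)\longmapsto(q',N')=\big(\operatorname{next}(q,N),\;(D+\sigma_q)N\big).\tag{17}$$

We start it from $(q_0,5\cdot2^e)$, so that $N\geqslant5$ throughout.

### 4.2. Choice of the Map $T$

For each nonhalting state $q$, choose positive numbers $\lambda_q$, $\alpha_{q,j}$ and $\beta_{q,j}$, for $j=0,\dots,5$, such that

$$\prod_{j=0}^5\alpha_{q,j}=2^{6(1-\sigma_q)},\qquad\lambda_q\,\beta_{q,j}\prod_{i=0}^j\alpha_{q,i}=2^{(j+3)(1-\sigma_q)}.\tag{18}$$

Read the second indices modulo $6$. The second identity then holds for all $j\geqslant0$.

The base-two logarithms of $\lambda_q,\alpha_{q,0},\dots,\alpha_{q,4}$ are free parameters. The logarithms of all the chosen numbers are affine functions of these parameters with pairwise distinct linear parts. We can thus choose integer parameters for which any two of the numbers differ by a factor of at least two.

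Let $I_0$ contain $[0.9a,1.1a]$ for every chosen number $a$. Take $I$ with rational endpoints, and put $\lambda_q=b_-/4$ for the halting state. For nonhalting $q$, prescribe

$$\begin{aligned}
T(b)&=\alpha_{q,0}&&\text{if }0.99\leqslant b/\lambda_q\leqslant1.01,\\
T\big(\alpha_{q,j}(1+\xi)\big)&=\alpha_{q,j+1}(1+4\xi)&&\text{if }0\leqslant64\xi\leqslant0.3,\\
T\big(\alpha_{q,j}(1+\xi)\big)&=\beta_{q,j}/\sqrt{64\xi}&&\text{if }0.8\leqslant64\xi\leqslant1.2,\\
T(b)&=\lambda_{\operatorname{next}(q,\,j+3)}&&\text{if }0.9\leqslant b/\beta_{q,j}\leqslant1.1.
\end{aligned}\tag{19}$$

These rules apply on disjoint compact intervals, and each formula is positive and smooth near its interval. Blend them with the constant $1$ using piecewise polynomial $C^3$ cutoff functions. The result is a positive, semialgebraic $C^3$ function on $I$ with $T(b_+)=1$.

This function does not depend on $D$. We now take $\delta=4^{-D}$, where $D$ is a sufficiently large multiple of $36$.

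### 4.3. Simulation

*Definition 6.* A point $u$ *encodes* $(q,N)$ if its coordinates (8) satisfy

$$0.9<4^Nv<1.1,\qquad0.99<b/\lambda_q<1.01.$$

**Lemma 7.** *Suppose that $u$ encodes a nonhalting configuration $(q,N)$ of a computation (17). Then Theorem 4 applies to each of the next $N$ steps, and the point reached after them encodes $(q',N')$.*

*Proof.* Let $v,b$ be the initial coordinates, and put $\mu=4^Nv$. As long as Theorem 4 applies, each step multiplies the first coordinate by $O(\delta)$. Its values after the initial one thus have sum $O(\delta v)$, uniformly in $N$.

By (10) and the first rule in (19), the direction after one step is $\alpha_{q,0}(1+\xi_0)$, with $\xi_0=v(1+O(\delta))$. While the second rule applies, the directions are $\alpha_{q,i}(1+\xi_i)$, and

$$\xi_{i+1}=4\xi_i+O(v_i),$$

where $v_i$ is the current first coordinate. Therefore

$$\xi_i=4^iv\,(1+O(\delta))=4^{i-N}\mu\,(1+O(\delta)),\tag{20}$$

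uniformly in $i$ and $N$. By induction, the second rule applies for $0\leqslant i\leqslant N-4$, and the third applies for $i=N-3$.

The next direction is $\beta_{q,N-3}\,\mu^{-1/2}(1+O(\delta))$. The fourth rule sends it to $\lambda_{q'}(1+O(\delta))$. This takes $1+(N-2)+1=N$ steps in all, each starting with a direction in $I_0$.

It remains to compute the final value $v'$. By (18), the product of the $N$ starting directions is

$$2^{N(1-\sigma_q)}\,\frac b{\lambda_q}\,\mu^{-1/2}\prod_{i=0}^{N-3}(1+\xi_i)\;(1+O(\delta)).$$

Multiply the first formulas of (10) over these steps. The initial error $\mu$ cancels, leaving

$$4^{(D+\sigma_q)N}v'=\Big(\frac b{\lambda_q}\Big)^2(1+v)\prod_{i=0}^{N-3}(1+\xi_i)^2\;(1+O(\delta)).\tag{21}$$

By (20), the $\xi_i$ are positive and have sum at most $(4/3)(1.2/64)=0.025$. Also $v<0.0011$. Apart from its last factor, the right side of (21) lies between $0.98$ and $1.08$. For small $\delta$ it lies in $(0.9,1.1)$, as required. □

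### 4.4. Main Result

**Theorem 8.** *For every $G\geqslant2$, there is a semialgebraic problem of the form (6), with $F^*>G$, that has the following properties.*

(i) *From every start with $y>0$, all iterates are uniquely determined and have positive numerators.*

(ii) *From an integer $e\geqslant0$ one can compute a full-dimensional rational box $R_e$ in the interior of $X$ such that, for every $x^0\in R_e$,*

$$F_\infty=\begin{cases}F^*,&\text{if the machine halts on }e,\\ 1,&\text{otherwise.}\end{cases}$$

*In particular, no algorithm decides from a rational starting point whether $F_\infty=F^*$, even under the promise that otherwise $F_\infty<F^*/G$.*

*Proof.* Take $T$ and $\delta$ from Section 4.2 and a sufficiently small rational $h\leqslant1/G$. Part (i) is Lemma 3.

Let $N=5\cdot2^e$. Let $O_e$ be the set of interior points $x$ of $X$ for which $U(x)$ encodes $(q_0,N)$. This set is open and semialgebraic, and its description is computable from $e$.

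To see that it is nonempty, put

$$v=4^{-N},\qquad u_2=\frac{\sqrt\delta\,v}{(1+v)\lambda_{q_0}},\qquad z=2h,\qquad y=z^2u_2^2.$$

For $h$ small, independently of $e$, we have $y<1$ and

$$\frac1{U_1(0,y,z)}=1+\frac{Ky}\delta\leqslant1+\frac{4Kh^2v^2}{\lambda_{q_0}^2}<1+v<\sqrt3\leqslant\frac1{U_1(1,y,z)}.$$

Some $s\in(0,1)$ therefore gives $1/U_1=1+v$ and $b=\lambda_{q_0}$. We find $R_e$ by enumerating rational boxes and testing inclusion in $O_e$.

Let $x^0\in R_e$. If the machine halts, Lemma 7 leads to an iterate with $b<1.01\,b_-/4$, and Lemma 5 gives $F_\infty=F^*$. If it does not halt, Theorem 4 applies at every step. Then $v\to0$ and $F(x^n)\to1$. □

**Corollary 9.** *For the problem of Theorem 8, the following statements hold.*

(i) *Among rational starts with $F_\infty=F^*$, the first $n$ with $F(x^n)>2$ is not bounded by any computable function of $x^0$.*

(ii) *If $x^0$ is uniformly distributed on $X$, the probability that $F_\infty=F^*$ is not a computable real number.*

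*Proof.* Let $E_n$ be the set of starts with $y>0$ and $F(x^n)>2$. These sets increase with $n$, and quantifier elimination computes a semialgebraic description of each. By Lemma 5, their union $E$ is exactly the set of such starts with $F_\infty=F^*$. A bound as in (i) would make membership in $E$ decidable, contrary to Theorem 8.

The volume of a bounded semialgebraic set can be computed to any accuracy by inner and outer cubical approximation, since its boundary has measure zero. Hence $\operatorname{vol}(E\cap R_e)$ and $\operatorname{vol}(E\setminus R_e)$ are computably approximable from below, uniformly in $e$. If their sum $\operatorname{vol}E$ were computable, the first would also be computably approximable from above. It equals $\operatorname{vol}R_e$ when the machine halts and zero otherwise, so halting would be decidable. □

## 5. Linear Ratios with Positive Numerators

We now take $f_i\equiv1$ and affine $g_i$ on a polytope, so all the assumptions of [1] hold. Problem $(S_u)$ is the linear program of minimizing $\sum_iu_i^2g_i(x)$. The construction combines compact formulations for points on a parabola [18], linear inequalities for Boolean gates [19], and Balas's formulation for unions [20].

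Let $L=2^\ell$, and let $W$ be a nonnegative integer function on $\Gamma=\{0,\dots,2L-1\}^3$, given by a Boolean circuit. The *greedy walk* moves from $m$ to the maximizer of $W$ on $(m+\{0,1\}^3)\cap\Gamma$. Write $\mathbf 1=(1,1,1)$.

**Lemma 10.** *From the circuit one can construct, in polynomial time, a rational polytope $X$, affine functions $g_1,\dots,g_4:X\to[1/2,2]$, and a rational $\rho>0$ with the following properties. Each $m\in\Gamma$ has an efficiently computable point $x(m)\in X$ satisfying*

$$\big|F(x(m))-4-4\rho^2\,\mathbf 1\cdot m\big|<\rho^2.\tag{22}$$

*If the greedy successor $m^+$ is unique, then $x(m^+)$ is the unique iterate following $x(m)$.*

*Proof.* Let $Y$ be the polytope

$$y_0=0,\qquad|y_j|\leqslant r_j:=2^{j-1}+y_{j-1},\qquad j=1,\dots,\ell.$$

By induction $r_j\geqslant1$, so its vertices correspond to the choices $y_j=\pm r_j$. At these vertices $y_\ell$ takes every odd value between $1-L$ and $L-1$ exactly once, and

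$$y_\ell^2=\sum_{j=1}^\ell(4^{j-1}+2^jy_{j-1}).\tag{23}$$

Add variables $t_j\in[0,1]$ subject to

$$-r_j+2t_j\leqslant y_j\leqslant r_j-2(1-t_j).$$

Over each vertex of $Y$, these variables are uniquely determined and are the bits recording its signs.

For $\epsilon\in\{0,1\}^3$, take three copies of this system. Associate to a vertex of $Y^3$ the point $m$ with $m_i=y_\ell^{(i)}+L-1+\epsilon_i$. Append a circuit computing $W(m)$ from the sign bits. Describe a NOT gate by $o=1-a$ and an AND gate by

$$\max\{0,a+a'-1\}\leqslant o\leqslant\min\{a,a'\}.$$

The resulting polytope $X_\epsilon$ has exactly one point over each vertex of $Y^3$. Let

$$X=\Big\{(\mu_\epsilon,\mu_\epsilon x_\epsilon)_\epsilon:\ x_\epsilon\in X_\epsilon,\ \mu_\epsilon\geqslant0,\ \sum_\epsilon\mu_\epsilon=1\Big\}.$$

Homogenizing the constraints describes $X$ in polynomial size. Each $m\in\Gamma$ gives a vertex $x(m)$. By (23), there are affine functions $\mathbf m,\mathbf q,\mathbf w$ on $X$ with values $m,\|m\|^2,W(m)$ at $x(m)$. The first two involve neither the sign bits nor the gates.

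Fix $m$. At $x(m')$, the function $(2m+\mathbf 1)\cdot\mathbf m-\mathbf q$ equals a constant minus

$$\sum_i(m_i'-m_i)(m_i'-m_i-1).$$

This sum is nonnegative and vanishes exactly on $m+\{0,1\}^3$, which contains one point of each parity class. The optimal face of the function on $X$ is therefore the convex hull of the points $x(m')$ with $m'\in(m+\{0,1\}^3)\cap\Gamma$.

All vertices of $X$ have polynomial bit length. We can thus choose $\omega>0$ of polynomial bit length, independently of $m$, so that $\omega W<1/8$ and the following holds. Whenever $m^+$ is unique, the function

$$(2m+\mathbf 1)\cdot\mathbf m-\mathbf q+\omega\mathbf w\tag{24}$$

is larger at $x(m^+)$, by at least $\omega$, than at every other vertex.

Let $a_1,\dots,a_4$ be the vectors in $\{\pm1\}^3$ whose entries have product $1$. Then $\sum_i a_i=0$, and $\sum_i a_ia_i^{\mathsf T}$ is four times the identity. Set

$$g_i=1-\rho\,a_i\cdot\mathbf m+\rho^2(\mathbf q-\mathbf 1\cdot\mathbf m-\omega\mathbf w).$$

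At $x(m)$ we have $u_i^2=1+2\rho\,a_i\cdot m+O(\rho^2)$. Hence $-\sum_iu_i^2(g_i-1)/(4\rho^2)$ differs from (24) by $O(\rho)$, uniformly on $X$. Expanding $1/g_i$ also gives

$$F(x(m))=4+4\rho^2\big(\mathbf 1\cdot m+\omega W(m)\big)+O(\rho^3).$$

The implied constants are at most exponential in a polynomial of the input length. A sufficiently small $\rho$ of polynomial bit length proves all the assertions. □

**Theorem 11.** *Given a problem (P) with four linear ratios on a rational polytope, a rational start and a rational $\vartheta$, it is PSPACE-hard to decide whether $F_\infty>\vartheta$. This holds even when $f_i\equiv1$, $1/2\leqslant g_i\leqslant2$, and all iterates are unique.*

*Proof.* Number the configurations of a halting polynomial-space computation by $0,\dots,M-1$, where $M$ is a power of two. Let $\nu$ be its successor circuit, with fixed points $0$ for rejection and $1$ for acceptance. Write $k_t=\nu^t(k_0)$, so that $k_{M-1}=k_M\in\{0,1\}$.

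Take $L=4M^2$ and $\Lambda=8L$. For $t=0,\dots,M-1$, round $t$ consists of the layers $6Mt<m_3\leqslant6M(t+1)$. Let $(i,j)=(1,2)$ in even rounds and $(i,j)=(2,1)$ in odd rounds. On round $t$, define

$$W(m)=\Lambda^2m_3-\Lambda\,(m_i\bmod2)-\big|m_j-2M(t+1)-2\nu(\lfloor m_i/2\rfloor\bmod M)\big|.$$

Set $W=0$ on the other layers, and start the walk at $(2k_0,0,0)$.

Suppose that $m_i=2(Mt+k_t)$ when round $t$ begins. Each step of the round increases $m_3$, keeps $m_i$ fixed, and increases $m_j$ until it equals $2(M(t+1)+k_{t+1})$. Initially $m_j$ is zero if $t=0$, and is $2(M(t-1)+k_{t-1})$ otherwise. It is therefore below its target by less than $6M$ and reaches it within the round. This establishes the supposition for the next round. Every successor is unique.

After the last round the walk is stationary, with

$$\mathbf 1\cdot m=10M^2-2M+4k_M.$$

Apply Lemma 10 and put $\vartheta=4+4\rho^2(10M^2-2M+2)$. By (22), $F_\infty>\vartheta$ exactly when the computation accepts. □

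## 6. Conclusion

For one ratio, alternating maximization of the biconcave function (2) reaches the global optimum from every start with positive value. For two ratios with nonnegative numerators, no computable criterion decides whether it does so, even on a fixed semialgebraic problem. The global optimum of that problem is itself computable by quantifier elimination. In the nonhalting runs, $u^n$ converges geometrically while its direction of approach keeps changing.

Our undecidability proof uses a numerator that tends to zero, as permitted in [3] but not in [1]. Under strict positivity we have proved only PSPACE-hardness, with four ratios. Whether undecidability can occur in that setting, or for linear ratios on a polytope, is left open.
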